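# Experiment length and noise tolerance in data-based optimal output feedback control of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long offline experiments must be, and how much noise they may contain, if an output-feedback controller is to be learned from them. Let $n$ be the plant order, $\tau$ the time constant of the optimal closed loop, and $1/\kappa$ the best coprime-factor stability margin. With as many experiments from rest as there are inputs, length $n\tau$ is necessary and sufficient, up to logarithms, for tolerating inverse-polynomial noise. With fewer experiments the threshold jumps to $n^2\tau$, whatever inputs are chosen, provided that $\tau\ge n$ and there are at least as many outputs as inputs. Above these thresholds, the tolerable noise-to-excitation ratio lies between $1/(4\kappa)$ and $14/\kappa$. A regularized off-policy Q-learning algorithm attains both lengths with polynomially many operations and returns a nearly optimal policy. No bound depends on open-loop stability or on the conditioning of the controllability and observability matrices.

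## 1. Introduction

Off-policy Q-learning solves the linear quadratic regulator (LQR) problem from one batch of state measurements (Lopez et al., 2023). Alsalti, Lopez and Müller (2024) replaced the state by a window of past inputs and outputs. For a fixed number of inputs, their algorithm finds the optimal output feedback from $O(n)$ exact samples. They expect it to be robust to small noise, but leave this unproved. For unstable plants, they also replace one long experiment by several short ones. With exact data this replacement is a numerical convenience (van Waarde et al., 2020), and the shortest experiment for identification is known (Camlibel et al., 2024).

Less is known for noisy data. Quantitative versions of the fundamental lemma of Willems et al. (2005) contain controllability constants of the plant (Coulson et al., 2022; Berberich et al., 2023). Finite-sample guarantees for output feedback assume, for example, a stable plant (Zheng et al., 2021). Zhang et al. (2025) allow instability, but use many experiments from rest, exclude poles on the unit circle, and have bounds that depend on Gramians. Worst-case identification of unstable plants is known to be possible asymptotically (Tse et al., 1993).

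On the negative side, poor controllability and fragile optimal controllers make learning hard (Tsiamis and Pappas, 2021; Lee et al., 2026). Peregudin and Dinh (2026) study the duration of predetermined experiments for robust stabilization when the state is measured. These works do not determine what input-output data are needed for a plant that would be easy to control if it were known.

**Contribution:** We answer this question in terms of $n$, $\tau$ and $\kappa$.

- A plant with $m$ inputs can be learned from $m$ experiments from rest of length $O(n\tau\log n)$. It can also be learned from one experiment, with any initial state, that is persistently exciting of order $O(n^2\tau\log n)$. In both cases stabilization is possible at noise-to-excitation ratio $1/(4\kappa)$ (Theorem 5).
- At a polynomially smaller noise level, a Q-learning algorithm returns a stabilizing and nearly optimal gain. It needs no rank decision and no initial stabilizing policy (Theorem 8).
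- The ratio is optimal up to a constant, and both lengths are optimal up to logarithms in the range stated in Corollary 13. In particular, a single reset of a two-input plant saves a factor of nearly $n$ in data.

**Paper structure:** Section 2 defines the plant class and the experiments. Section 3 proves the upper bounds. Section 4 proves the lower bounds and compares the results with earlier ones, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for Euclidean, $\ell_2$ and induced norms, and $\|z\|_X^2=z^\top Xz$. The spectral radius is $\operatorname{sr}(\cdot)$, and $\lesssim$ hides absolute constants. Transfer functions use the variable $\lambda$. The space $\mathcal{RH}_\infty$ consists of the real rational matrices without poles in $\mathbb E=\{|\lambda|\ge1\}\cup\{\infty\}$. The columns of the Hankel matrix $\mathscr H_D(u)$ are the windows $u_{[k,k+D-1]}$.

**Definition 1** (Coulson et al., 2022). A sequence $u$ is $\alpha$-persistently exciting ($\alpha$-PE) of order $D$ if $\mathscr H_D(u)\mathscr H_D(u)^\top\succeq\alpha^2I$.

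The plant is an unknown minimal system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{1}$$
with $m$ inputs, $p$ outputs and transfer matrix $G$. We call $w_k=(u_k,y_k)$ a trajectory. A finite trajectory is *rest-to-rest* if its initial and terminal states vanish. By observability, every finitely supported trajectory on $\mathbb Z$ is rest-to-rest.

## 2. Problem formulation

After the weights are absorbed into $u$ and $y$, the optimal output regulation problem is to minimize $\mathcal J=\sum_{k\ge0}\|w_k\|^2$. Let $P,S\succ0$ be the stabilizing solutions of
$$\begin{aligned}
P&=C^\top C+A^\top PA_K,& A_K&=A-BK_x^*,& K_x^*&=(I+B^\top PB)^{-1}B^\top PA,\\
S&=BB^\top+A_FSA^\top,& A_F&=A-FC,& F&=ASC^\top(I+CSC^\top)^{-1}.
\end{aligned}$$
The optimal policy is $u_k=-K_x^*x_k$. From $(I+BB^\top P)A_K=A=A_F(I+SC^\top C)$ we get $(I+SP)A_K=A_F(I+SP)$, so $A_K$ and $A_F$ are similar.

For $\tau,\kappa\ge1$, the class $\mathcal S(n,\tau,\kappa)$ consists of the plants (1) of order at most $n$ with
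$$\operatorname{sr}(A_K)\le e^{-1/\tau},\qquad 1+\operatorname{sr}(PS)\le\kappa^2 .$$
It contains unstable plants and plants arbitrarily close to non-minimal ones. The definition is independent of coordinates, so we take $S=I$ in the analysis. With $B_F=[B\ \ F]$,
$$A_FA_F^\top+B_FB_F^\top=I,\qquad A_FC^\top=F,\qquad \|C\|^2\le\|P\|\le\kappa^2-1.\tag{2}$$

Fix an accuracy $0<\eta\le1/100$ and set
$$s=\lceil\tau\log(2n/\eta)\rceil,\qquad L=ns,\qquad T=5L,\qquad D=(n+1)T.$$
Our non-minimal state is $z_k=w_{[k-L,k-1]}$. Noisy records $\hat w$ are collected in one of two ways.

**(S) A single experiment.** The initial state is arbitrary and the recorded input is $\alpha$-PE of order $D$. The data matrix is $\hat H=\mathscr H_T(\hat w)$. An example of length $(m+1)D-1$ applies an impulse of size $\alpha$ to input $i$ at time $iD-1$, for $i=1,\dots,m$.

**(R) Experiments with resets.** There are $m$ experiments of length $T$ from rest. In the $i$th, the recorded input is an impulse of size $\alpha$ in channel $i$ at time zero. The columns of $\hat H$ are these records, delayed by $0,\dots,T-1$ steps and truncated to length $T$.

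Given $\epsilon>0$, a plant *explains the data* if it has trajectories $w$, from rest in case (R), whose data matrix $H$ satisfies $\|\hat H-H\|\le\epsilon$. In case (S) we also require $\|\mathscr H_D(\hat w-w)\|\le\epsilon$. The noise may be adversarial and may affect inputs as well as outputs. The *noise-to-excitation ratio* is
$$\gamma=\epsilon/\alpha .$$
If every sample has error at most $\bar v$, we may take $\epsilon$ to be $\bar v$ times the total number of samples.

### 2.1 Graph symbols and the stability margin

A *graph symbol* of $G$ is a matrix $\mathcal G=\begin{bmatrix}\mathsf M\\ \mathsf N\end{bmatrix}\in\mathcal{RH}_\infty$ that has a left inverse in $\mathcal{RH}_\infty$ and satisfies $G=\mathsf N\mathsf M^{-1}$. Controllers are linear and time-invariant. They are written as $\mathcal Kw=0$, with left coprime factors $\mathcal K=[\mathsf X\ \ \mathsf Y]\in\mathcal{RH}_\infty$.

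**Lemma 2** (Vidyasagar, 1985; Glover and McFarlane, 1989; Walker, 1990).

(a) Graph symbols are unique up to right multiplication by a unit of $\mathcal{RH}_\infty$. A controller is stabilizing if and only if $\det(\mathcal K\mathcal G)$ has no zero in $\mathbb E$.

(b) Let $\mathcal R=(I+CSC^\top)^{-1/2}\big([0\ \ I]-C(\lambda I-A_F)^{-1}B_F\big)$. There is a *normalized* graph symbol $\mathcal G_0$ for which $[\mathcal G_0\ \ \mathcal R^*]$ is unitary on the unit circle. Its poles are the eigenvalues of $A_K$.

(c) $\inf\{\|\mathcal K\|_\infty:\mathcal K\in\mathcal{RH}_\infty,\ \mathcal K\mathcal G_0=I\}=\sqrt{1+\operatorname{sr}(PS)}$.

The reciprocal of the number in (c) is the best coprime-factor stability margin. If $\mathcal G=\mathcal G_0W$ and $\mathcal K\mathcal G=I$, then $W\mathcal K$ is a left inverse of $\mathcal G_0$. Hence
$$\sqrt{1+\operatorname{sr}(PS)}\le\|\mathcal G\|_\infty\|\mathcal K\|_\infty.\tag{3}$$

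## 3. Q-learning algorithm for noisy input-output data

Throughout this section, plants belong to $\mathcal S(n,\tau,\kappa)$ and $\gamma\le1/4$.

The data may grow exponentially, so we cannot simply truncate infinite impulse responses. Instead we make them exactly finite with a scalar filter close to one. Subsampled Cayley–Hamilton filters were used in a related way by Simchowitz et al. (2019). Define
$$a(\lambda)=\det(I-\lambda^{-s}A_K^s)=\sum_{j=0}^na_j\lambda^{-js}.$$
Then $a_0=1$, and
$$\sum_{j\ge1}|a_j|\le(1+e^{-s/\tau})^n-1\le\eta,\qquad \sum_ja_jA_K^{L-js}=\sum_ja_jA_F^{L-js}=0.\tag{4}$$
Thus $a\mathcal G_0$ and $a\mathcal R$ are polynomials in $\lambda^{-1}$ of degree at most $L$. Since $\|A_F\|\le1$, we also have $\|A_F^L\|\le\eta$.

For an arbitrary signal $w$, consider the observer
$$\xi_{k+1}=A_F\xi_k+B_Fw_k,\qquad e_k=y_k-C\xi_k.\tag{5}$$

**Lemma 3.** There is a matrix $\theta$ such that $\sum_ja_je_{k-js}=y_k-\theta z_k$ for every $w$ and every $\xi_{k-L}$. Every trajectory satisfies $y_k=\theta z_k$, that is, it is annihilated by $a\mathcal R$. Moreover,
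$$\big\|\theta-C[A_F^{L-1}B_F\ \cdots\ B_F]\big\|\le\kappa\eta,\qquad\|\theta\|\le2\kappa.$$

*Proof.* By (4), the coefficient of $\xi_{k-L}$ in the sum vanishes, which defines $\theta$. For a trajectory we may take $\xi=x$, and then $e=0$.

Now take $\xi_{k-L}=0$. By (2), $\|\xi_t\|^2\le\sum_{i=k-L}^{t-1}\|w_i\|^2$. Hence $\|C\xi_k\|\le\kappa\|z_k\|$, and $\|e_t\|\le\kappa\|z_k\|$ for $k-L\le t<k$. Both bounds follow from $\theta z_k=C\xi_k-\sum_{j\ge1}a_je_{k-js}$. ∎

The next lemma is the only place where excitation is used.

**Lemma 4.** Let a plant explain the data, and let $\bar w$ be a rest-to-rest trajectory of that plant of length $T$, real or complex.

(a) There is $g$, real if $\bar w$ is real, with $Hg=\bar w$ and $\|g\|\le\sqrt{n+1}\,\|\bar w\|/(\alpha-\epsilon)$.

(b) Any other plant explaining the data has a trajectory $\bar w'$ with $\|\bar w'-\bar w\|\le\frac{2\gamma}{1-\gamma}\|\bar w\|$.

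*Proof.* In case (R), the columns of $H$ start from rest, and its input rows have least singular value at least $\alpha-\epsilon$. Choose $g$ to reproduce $\bar u$, and take $\bar w'=H'g$, where $H'$ is the data matrix of the other plant.

In case (S), put $g(\beta)=\mathscr H_D(u)^\dagger(\beta\otimes\bar u)$ for vectors $\beta$ with $n+1$ entries. The initial state of the trajectory $\mathscr H_D(w)g(\beta)$ is linear in $\beta$ and has at most $n$ entries. It therefore vanishes for some unit vector $\beta$. Since $\bar w$ is rest-to-rest,
$$\mathscr H_D(w)g(\beta)=\beta\otimes\bar w,\qquad\|g(\beta)\|\le\|\bar w\|/(\alpha-\epsilon).$$
Each of the $n+1$ row blocks of $\mathscr H_D(w)$ consists of columns of $H$. Dividing a block with $|\beta_j|\ge1/\sqrt{n+1}$ by $\beta_j$ gives (a).

For (b), write $\mathscr H_D(w')g(\beta)=\beta\otimes\bar w+q$, where $\|q\|\le2\epsilon\|g(\beta)\|$. Some block has $\beta_j\ne0$ and $\|q_j\|\le|\beta_j|\|q\|$. Divide this block by $\beta_j$. ∎

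These two lemmas already determine the tolerable noise.

**Theorem 5.** Let $\gamma\le1/(4\kappa)$. Any two plants in $\mathcal S(n,\tau,\kappa)$ that explain the data are within $4\gamma$ of each other in the $\nu$-gap metric. One controller stabilizes all such plants.

*Proof.* Take two such plants, with normalized symbols $\mathcal G$ and $\mathcal G'$. Primes mark the objects of the second plant.

Fix a frequency $\omega$ and a unit vector $\phi\in\mathbb C^m$. Feed $a\mathcal G$ with the signal $e^{\mathrm i\omega k}\phi$, $0\le k<4L$, extended by zero. The result $\bar w$ is rest-to-rest on $[0,T-1]$, and $\|\bar w\|\le(1+\eta)\sqrt{4L}$.

Let $\bar w'$ be given by Lemma 4(b). At the $2L$ times $2L\le k<4L$, the filter $a'\mathcal R'$ annihilates $\bar w'$, and its response to $\bar w$ is in sinusoidal steady state. Therefore
$$\sqrt{2L}\,(1-\eta)^2\|(\mathcal R'\mathcal G)(e^{\mathrm i\omega})\phi\|\le(1+\eta)^2\frac{2\gamma}{1-\gamma}\sqrt{4L}.$$
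This gives $d:=\|\mathcal R'\mathcal G\|_\infty\le3.93\gamma$.

We now use the winding-number argument of Vinnicombe (1993). By Lemma 2(c), there is $\mathcal K'$ with $\mathcal K'\mathcal G'=I$ and $\|\mathcal K'\|_\infty\le\kappa_1:=1.01\kappa$. Note that $\kappa_1d<1$. On the unit circle,
$$\mathcal K'\mathcal G=\mathcal G'^*\mathcal G+(\mathcal K'\mathcal R'^*)(\mathcal R'\mathcal G).$$
The first term has least singular value at least $\sqrt{1-d^2}$. The second has norm at most $d\sqrt{\kappa_1^2-1}$, which is smaller. Hence $\det(\mathcal K'\mathcal G)$ and $\det(\mathcal G'^*\mathcal G)$ do not vanish on the circle and have the same winding number.

This winding number is minus the number of zeros of $\det(\mathcal K'\mathcal G)$ in $\mathbb E$, so it is nonpositive. Exchanging the plants conjugates $\det(\mathcal G'^*\mathcal G)$, so it is also nonnegative. It is therefore zero. By the definition of the $\nu$-gap, the distance between the plants is then $d$. By Lemma 2(a), $\mathcal K'$ stabilizes the first plant, which was arbitrary. ∎

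Theorem 5 requires a search for a consistent plant. We next replace this search by one regression.

Let $\hat\Xi$ contain the first $2L$ block rows of $\hat H$, and let $\hat Y$ be the output part of the next block row. Define $\Xi$ and $Y$ from $H$ in the same way. Let $J=[0\ \ I]^\top$ embed a window of length $L$ as the recent half of a window of length $2L$. Set
$$\hat\theta=\hat YVJ,\qquad V=\hat\Xi^\top(\hat\Xi\hat\Xi^\top+\alpha\epsilon I)^{-1}.\tag{6}$$
Thus we regress on $2L$ past samples and keep the coefficients of the latest $L$.

The matrix $\Xi$ can have arbitrarily small nonzero singular values. The following decomposition shows that they have little effect on (6). We identify a window $z$ with a signal supported on $[-L,-1]$. We write $\mathcal W$ for the causal operator of $\mathcal R$ on $\ell_2(\mathbb Z_{<0})$. By Lemma 2(b), $\mathcal W\mathcal W^*=I$.

**Lemma 6.** Let the plant explain the data. Every $z$ has a decomposition $Jz=\Xi g+b+q$ with
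$$\|g\|\le2\sqrt n\,\kappa\|z\|/\alpha,\qquad\Xi^\top b=0,\qquad\|b\|\le2\|\mathcal Wz\|,\qquad\|q\|\le4\kappa\eta\|z\|.$$

*Proof.* The signal $\phi=\mathcal Wz$ is supported on $[-L,-1]$. Put $t=z-\mathcal W^*\phi$. Then $\mathcal Wt=0$ and $\|t\|\le\|z\|$. Thus the observer (5), driven by $t$ from the infinite past, has $e=0$. It follows that $t$ is a trajectory with state $\xi$, and $\|\xi_0\|\le\|z\|$. Continue it optimally for $k\ge0$. By (2), the resulting trajectory on $\mathbb Z$ satisfies $\|t\|\le\kappa\|z\|$.

For some vector $\chi$, its tails are
$$t_k=\begin{bmatrix}-K_x^*\\ C\end{bmatrix}A_K^k\xi_0\quad(k\ge0),\qquad t_k=B_F^\top(A_F^\top)^{-L-1-k}\chi\quad(k<-L).$$
By (4), the trajectory $\bar t_k=\sum_{i,j}a_ia_jt_{k+is-js}$ is supported on $[-2L,L-1]$, and $\|\bar t-t\|\le(2\eta+\eta^2)\kappa\|z\|$. Lemma 4(a) gives a vector $g$ of the stated size for which $\Xi g$ is the restriction of $\bar t$ to $[-2L,-1]$.

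Finally, let $b=(a\mathcal R)^*\phi$. This signal is supported on $[-2L,-1]$, and by Lemma 3 it is orthogonal to every trajectory on that interval. Also $\|b-\mathcal W^*\phi\|\le\eta\|\phi\|$. Let $q$ collect the two approximation errors. ∎

**Lemma 7.** If the plant explains the data, then $\|\hat\theta-\theta\|\lesssim n\kappa^3(\gamma+\eta)$.

*Proof.* Let $\Pi=I-\hat\Xi V$. The singular value decomposition of $\hat\Xi$ gives
$$\|\Pi\|\le1,\qquad\|V\hat\Xi\|\le1,\qquad\epsilon\|V\|\le1,\qquad\hat\Xi^\top\Pi=\alpha\epsilon V.$$
If $\Xi^\top b=0$, it also gives $\|Vb\|\le\|\hat\Xi^\top b\|/(\alpha\epsilon)\le\|b\|/\alpha$. By Lemma 6,
$$\epsilon\|VJz\|\le2\epsilon\|g\|+\gamma\|b\|+\|q\|\lesssim\sqrt n\,\kappa(\gamma+\eta)\|z\|.\tag{7}$$
Since $Y=\theta J^\top\Xi$, the residual $E=\hat Y-\theta J^\top\hat\Xi$ has norm at most $3\kappa\epsilon$. We have
$$\hat\theta-\theta=EVJ-\theta J^\top\Pi J,$$
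and (7) bounds the first term.

For the second term, take $z=\theta^\top o$ with $\|o\|=1$. By (2), the signal $B_F^\top(A_F^\top)^{-1-k}C^\top o$, $k<0$, has observer state $(A_F^\top)^{-k}C^\top o$ and lies in $\ker\mathcal W$. By Lemma 3 and $\|A_F^L\|\le\eta$, it is within $2\kappa\eta$ of $z$. Hence $\|\mathcal Wz\|\le2\kappa\eta$. Lemma 6 now gives $Jz=\hat\Xi g+q'$ with
$$\alpha\|g\|\lesssim\sqrt n\,\kappa^2,\qquad\|q'\|\lesssim\sqrt n\,\kappa^2(\gamma+\eta).$$
Consequently $\|o^\top\theta J^\top\Pi J\|\le\alpha\|g\|\,\epsilon\|VJ\|+\|q'\|\lesssim n\kappa^3(\gamma+\eta)$. ∎

Let $\Psi$ map $(z,u)$ to the next window, by dropping the oldest sample and appending $(u,\theta z)$. Define $\hat\Psi$ in the same way from $\hat\theta$. Counting how often each sample occurs gives
$$\sum_{k\ge0}\|z_k\|^2=L\mathcal J+\sum_{j=1}^Lj\|w_{j-L-1}\|^2.\tag{8}$$
The last sum depends only on $z_0$, so we may use the stage cost $\|z_k\|^2$. Write $\bar Q=\operatorname{diag}(I,0)$.

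> **Algorithm 1: Regularized off-policy Q-learning**
>
> 1. Collect data by (S) or (R).
> 2. Compute $\hat\theta$ from (6) and form $\hat\Psi$.
> 3. Starting from $X^{(0)}=I$, repeat
> $$\Theta=\bar Q+\hat\Psi^\top X^{(j)}\hat\Psi,\qquad X^{(j+1)}=\Theta_{zz}-\Theta_{uz}^\top\Theta_{uu}^{-1}\Theta_{uz}$$
> until $X^{(j+1)}-X^{(j)}\preceq I/2$. Set $K^{(0)}=\Theta_{uu}^{-1}\Theta_{uz}$.
> 4. For $i=0,1,\dots$, solve the Lyapunov equation
> $$\Theta=\bar Q+\Sigma_i^\top\Theta\Sigma_i,\qquad\Sigma_i=\begin{bmatrix}I\\-K^{(i)}\end{bmatrix}\hat\Psi,$$
> and update $K^{(i+1)}=\Theta_{uu}^{-1}\Theta_{uz}$.

Step 4 is the policy iteration of Hewer (1971), in the Q-function form used by Alsalti et al. (2024). The regression (6) replaces their selection of independent rows and columns.

**Theorem 8.** There is an absolute constant $c_0>0$ with the following property. Let a plant in $\mathcal S(n,\tau,\kappa)$ explain the data, and suppose that
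$$\Delta:=\kappa^5nL(\gamma+\eta)\le c_0.$$

(a) Step 3 stops after $O(\kappa^4L^2)$ iterations. The gains converge to a limit $\hat K$, with $\|K^{(i)}-\hat K\|^2\le4\kappa^2L\,\big(1-\tfrac1{4\kappa^2L}\big)^i$.

(b) There is a gain $K_z^*$ with $K_z^*z_k=K_x^*x_k$ along every trajectory, and $\|\hat K-K_z^*\|\lesssim\kappa\Delta$.

(c) The policy $u_k=-\hat Kz_k$ stabilizes the plant. After any past trajectory $z_0$, its cost satisfies $\mathcal J-\mathcal J^*\lesssim\kappa^4L\Delta^2\|z_0\|^2$.

*Proof.* *The exact model.* Start the model $\Psi$ from an arbitrary window $z_0$, which need not be a trajectory. Run (5) from $\xi_{-L}=0$, and apply $u_k=-K_x^*\xi_k$ for $k\ge0$. Then $\xi_{k+1}=A_K\xi_k+Fe_k$ and $\sum_ja_je_{k-js}=0$ for $k\ge0$. By (4),
$$\sum_{k\ge0}\|e_k\|\le\frac\eta{1-\eta}\sum_{k=-L}^{-1}\|e_k\|\le2\eta\kappa L\|z_0\|.$$
By (2), the response of $w$ to $\xi_0$ has norm at most $\kappa\|z_0\|$, and its response to each $e_k$ has norm at most $\kappa\|e_k\|$. For small $c_0$ this gives $\mathcal J\le2\kappa^2\|z_0\|^2$.

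The minimum of (8) is therefore $z_0^\top Xz_0$, with $\|X\|\le h:=3\kappa^2L$. Let $K_z^*$ be the optimal gain. When $z_0$ is a trajectory, the model and the plant respond identically to every input. Uniqueness of the optimal input then gives $K_z^*z_0=K_x^*x_0$.

*Perturbation.* Put $\delta=\|\hat\theta-\theta\|$ and $t=h\delta$. By Lemma 7, $t\lesssim\Delta$, so we may assume $t\le1/12$. Under any gain, the closed-loop matrices of $\Psi$ and $\hat\Psi$ differ by a fixed matrix $E_\theta$ of norm $\delta$. If $X'\succeq0$ satisfies $X'=I+\Phi^\top X'\Phi$, then
$$\|(\Phi\pm E_\theta)z\|_{X'}^2\le\|z\|_{X'}^2-(1-3\|X'\|\delta)\|z\|^2.$$
Applied to $K_z^*$, this shows that $\hat\Psi$ has an optimal cost matrix $\hat X\preceq X/(1-3t)\preceq(1+4t)X$. Let $\hat K$ be its optimal gain. Applied to $\hat K$, the inequality shows that $\hat K$ stabilizes $\Psi$, with a cost matrix $\tilde X$ satisfying
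$$X\preceq\tilde X\preceq\hat X/(1-4t)\preceq2X.$$
By Lemma 3 and observability, $\hat K$ stabilizes the plant. We also have $-4tX\preceq\hat X-X\preceq4tX$.

For a window $z$, put $z^+=\Psi(z,-K_z^*z)$ and $d=\Psi(0,(K_z^*-\hat K)z)$. The first-order optimality conditions are
$$d^\top Xz^+=0,\qquad d^\top\hat X(z^++d+E_\theta z)=0.$$
Since $\|z^+\|_X\le\sqrt h\|z\|$, they imply
$$\tfrac23\|d\|_X^2\le\|d\|_X\big(4t+\tfrac43\delta\big)\sqrt h\,\|z\|,$$
and hence $\|d\|_X\le8t\sqrt h\|z\|$. By (8), $\|d\|_X^2\ge L\|(K_z^*-\hat K)z\|^2$, which proves (b). Along the closed loop of $\hat K$, completing squares gives
$$L(\mathcal J-\mathcal J^*)=\sum_k\|d_k\|_X^2\le64t^2h\,z_0^\top\tilde Xz_0\le128t^2h^2\|z_0\|^2.$$
This proves (c).

*Convergence.* We have $\|\hat X\|\le\hat h:=4\kappa^2L$. The number $z_0^\top X^{(j)}z_0$ is the minimum of $\sum_{k=0}^j\|z_k\|^2$ for $\hat\Psi$. Some point on a minimizing path has $\|z_k\|^2\le\hat h\|z_0\|^2/(j+1)$. Switching to $\hat K$ at that point shows that
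$$X^{(j+1)}\preceq\hat X\preceq X^{(j)}+\frac{\hat h^2}{j+1}I.$$
Thus Step 3 stops after $O(\hat h^2)$ iterations. The closed loop $\Phi_0$ of $K^{(0)}$ then satisfies $X^{(j)}\succeq I/2+\Phi_0^\top X^{(j)}\Phi_0$. It is stable, with cost matrix $X_0\preceq2\hat X$.

Let $X_i$ be the cost matrix of $K^{(i)}$, and let $\hat\Phi$ be the optimal closed loop of $\hat\Psi$. Policy improvement preserves stability and gives $X_{i+1}\preceq I+\hat\Phi^\top X_i\hat\Phi$. Since $\hat\Phi^\top\hat X\hat\Phi=\hat X-I$, induction yields $X_i-\hat X\preceq(1-1/\hat h)^i\hat X$. Completing squares once more gives $\|K^{(i)}-\hat K\|^2\le\|X_i-\hat X\|$, which proves (a). ∎

**Remark 9.** As usual for certainty equivalence, the cost gap is quadratic in the estimation error (Mania et al., 2019). The powers of $\kappa$ and $L$ have not been optimized. Independent zero-mean noise of fixed variance can be reduced to the required level by repeating the input of (S) periodically and averaging the periods. The average of the exact periods is again a trajectory, and its initial state does not enter the bounds.

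## 4. Comparisons and worst-case examples

In this section, experiments start from rest. Their inputs are fixed in advance, satisfy $\|u_k\|\le1$ and are recorded exactly. We call the experiments *inconclusive at level $\bar v$* if some family of plants in $\mathcal S(n,\tau,\kappa)$ has both of the following properties:

- All their output samples lie within $\bar v$ of one common set of records.
- No controller stabilizes the whole family.

Every learning algorithm then fails for some plant and some output noise of size at most $\bar v$.

**Theorem 10.** Let $n\ge2$ and $\tau\ge4$. There is an absolute constant $c_1$ such that the following hold.

(i) If $\kappa\ge56$, any number of experiments of any length are inconclusive at level $14/\kappa$. Moreover, the stabilization claim of Theorem 5 is false for $\gamma=14/\kappa$.

(ii) If $\kappa\ge c_1\sqrt n$, any number of experiments of length at most $N\le n\tau/2$ are inconclusive at level $64\sqrt n\,Ne^{-n/6}$.

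(iii) Let $\kappa\ge c_1\sqrt n$, $\tau\ge n$, $N\ge n\tau$ and $1\le r<\min(m,p)$. Any $r$ experiments of length at most $N$ are inconclusive at level
$$\bar v=(rN)^{c_1}\exp\Big(-\frac{n^2\tau}{c_1rN}\Big),$$
provided that $\bar v\le1$.

The proof needs two lemmas. The first constructs an integrator whose gain is exponentially small away from $\lambda=1$. For $\rho=e^{-1/\tau}$ and integers $\mu\ge2$, $\nu\ge1$, set
$$\mathsf b=\frac{1-\rho\lambda}{\lambda-\rho},\qquad f=\frac1\mu\sum_{j=0}^{\mu-1}\mathsf b^j,\qquad\mathsf N_2=\lambda^{-1}f^\nu.$$
Here $|\mathsf b|=1$ on the unit circle, $|\mathsf b|\le1$ on $\mathbb E$, and $\mathsf b(1)=1$. By the Fejér–Riesz theorem, there is $\mathsf M_2\in\mathcal{RH}_\infty$ with denominator $(\lambda-\rho)^{\nu(\mu-1)}$ and $|\mathsf M_2|^2=1-|f|^{2\nu}$ on the unit circle. We choose it without zeros outside the circle or at infinity. Then $\mathsf M_2(1)=0$. Let $G_2=\mathsf N_2/\mathsf M_2$.

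**Lemma 11.** The function $\mathsf X_2=(1-\mathsf N_2)/\mathsf M_2$ belongs to $\mathcal{RH}_\infty$, and $\|\mathsf X_2\|_\infty\le16\sqrt\nu$. At points of $\mathbb E$ where $|f|\le1/2$,
$$|G_2|\le\epsilon_\nu:=32\sqrt\nu\,2^{-\nu}.$$

*Proof.* On the unit circle put $d_j=|1-\mathsf b^j|^2$ and $\bar d=\mu^{-1}\sum_{j<\mu}d_j$. Using $d_j\le2d_{\lfloor j/2\rfloor}+2d_{\lceil j/2\rceil}$, we get
$$1-|f|^2=\frac1{\mu^2}\sum_{j<\mu}(\mu-j)d_j\ge\frac1{2\mu}\sum_{j\le\mu/2}d_j\ge\frac{\bar d}{16}.$$
Convexity gives $|1-f|^2\le\bar d$. By Cauchy–Schwarz,
$$|1-f^\nu|^2\le\nu|1-f|^2\sum_{j<\nu}|f|^{2j}\le16\nu|\mathsf M_2|^2.$$
Averaging $d_1\le2d_j+2d_{j-1}$ over $1\le j<\mu$ gives $|1-\lambda|^2\le d_1\le8\bar d\le128|\mathsf M_2|^2$. Together these bounds give $|1-\mathsf N_2|\le16\sqrt\nu|\mathsf M_2|$ on the circle, which proves the first claim. The second follows from $G_2=\mathsf N_2\mathsf X_2/(1-\mathsf N_2)$. ∎

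The second lemma is what allows us to treat arbitrary inputs.

**Lemma 12.** Let $\psi\ne0$ be a row of $r+1$ real polynomials of degree at most $rN$, and let $R>0$. Put $Z=(r+2)rN$ and $Q=100(r+1)Z^3$. There are a real unit vector $o$ and a radius $\varrho\in[R/2,R]$ such that
$$0<\|\psi(\lambda)\|\le Q|\psi(\lambda)o|\qquad\text{whenever }|\lambda-1|=\varrho.$$

*Proof.* Take $Z+1$ circles centred at $1$, with equally spaced radii from $R/2$ to $R$. Mark $26Z^2$ equally spaced points on each. Draw $o$ uniformly from $[-1,1]^{r+1}$. At any marked point, conditioning on all but one coordinate shows that
$$\Pr\big(|\psi o|<\max_i|\psi_i|/(60Z^3)\big)\le1/(60Z^3).$$
There are at most $52Z^3$ marked points, so some $o$ avoids all these events. In particular, $\psi o\not\equiv0$.

The polynomial $\psi o$ and the nonzero entries $\psi_i$ have at most $Z$ zeros in total. One of the circles is therefore at distance at least $R/(4Z)$ from all these zeros. On this circle, the logarithmic derivative of each nonzero $\psi_i/(\psi o)$ has modulus at most $4Z^2/R$. Comparison with the nearest marked point gives $|\psi_i/(\psi o)|\le60e^{1/2}Z^3\le100Z^3$ on the whole circle. Normalizing $o$ completes the proof. ∎

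*Proof of Theorem 10.* Unused inputs and outputs are filled with zero columns and rows. This affects neither membership in the class nor simultaneous stabilizability.

**Part (i).** Let $b=7/\kappa\le1/8$, and consider
$$G^t=\frac b{\lambda-2}+\frac t\lambda,\qquad|t|\le2b.$$
With $\zeta=1/\lambda$, a graph symbol is given by $\mathsf M=1-2\zeta$ and $\mathsf N=\zeta(b+t\mathsf M)$. It has the left inverse $[\,1-2t\zeta/b\ \ \ 2/b\,]$, so the right side of (3) is at most $7/b=\kappa$.

On the annulus $e^{-1/4}\le|\lambda|\le e^{1/4}$ we have $\mathsf M\ne0$ and $|G^t|<1$. Writing $\mathcal G=\mathcal G_0W$, we see that $W(1/\lambda)W(\lambda)=\mathcal G(1/\lambda)^\top\mathcal G(\lambda)$ does not vanish there. Thus $\mathcal G_0$ has no poles in the annulus, and $G^t\in\mathcal S(n,\tau,\kappa)$.

The outputs of $G^t$ and $G^0$ differ by $tu_{k-1}$, which is at most $14/\kappa$ in size. For the impulse inputs of Section 2, this difference also corresponds to $\gamma\le14/\kappa$.

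Suppose that $[\mathsf X\ \ \mathsf Y]$ stabilizes every $G^t$. Following Tannenbaum (1980), consider
$$\chi(\zeta)=\frac{2b\zeta\mathsf Y\mathsf M}{\mathsf X\mathsf M+b\zeta\mathsf Y}.$$
This function is analytic in the unit disc and omits all real values of modulus at least one. It satisfies $\chi(1/2)=0$ and $\chi'(1/2)=-4$. The plane with these values removed is the conformal image of the disc under $\zeta\mapsto2\zeta/(1+\zeta^2)$. The Schwarz–Pick lemma therefore gives $|\chi'(1/2)|\le8/3$, a contradiction.

**A sign obstruction.** For the other two parts we use a standard observation. Suppose that two square, strictly proper plants have graph symbols with the same $\mathsf M$, and that $\mathsf M(1)=0$. Suppose also that their factors $\mathsf N$ differ in the sign of one row. For any controller, the two determinants in Lemma 2(a) are equal at $\infty$ and opposite at $1$. One of them vanishes somewhere on $[1,\infty]$, so no controller stabilizes both plants.

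**Part (ii).** Take $\mu=2$ and $\nu=n-1$. The plants $\pm G_2$ have order at most $n$. Their symbols, with factors $\mathsf M_2$ and $\pm\mathsf N_2$, are normalized and have poles in $\{0,\rho\}$. By Lemma 11 and (3), both plants belong to the class, and the sign obstruction applies.

On $|\lambda|=1/\rho$ we have
$$|f|=\frac{(1-\rho)|\lambda+1|}{2|\lambda-\rho|}\le\frac12.$$
By Cauchy's estimate, the $k$th Markov parameter of $G_2$ is at most $\epsilon_\nu e^{k/\tau}$ in size. Every output sample is therefore at most $N\epsilon_\nu e^{n/2}\le64\sqrt n\,Ne^{-n/6}$. The zero record is close to the outputs of both plants.

**Part (iii).** We use $r+1$ inputs and outputs. We first cancel the response of $G_2$ in all $r$ experiments, using chains of integrators driven by the other inputs. We then embed this cancellation in plants of the class. Set
$$n_1=\Big\lfloor\frac n{4r}\Big\rfloor,\qquad R=\frac{n_1}{8N},\qquad\mu=\Big\lceil\frac{16}{R\tau}\Big\rceil,\qquad\nu=\Big\lfloor\frac n{4\mu}\Big\rfloor.$$
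The assumptions $\bar v\le1$ and $N\ge n\tau$ give $n/r\ge n^2\tau/(rN)\ge c_1^2$. For large $c_1$ it follows that
$$n_1\ge1,\qquad R\tau\le1/32,\qquad\nu\ge2^{-14}n^2\tau/(rN)\ge1.$$
With $Q$ as in Lemma 12, enlarging $c_1$ also ensures
$$2NQ\epsilon_\nu\le\bar v\le1.\tag{9}$$

Since $1-\mathsf b=(1+\rho)(\lambda-1)/(\lambda-\rho)$, we have $|1-\mathsf b|\ge R\tau/4$ whenever $|\lambda-1|\ge R/2$. On $\mathbb E$ we also have $|f|\le2/(\mu|1-\mathsf b|)$. Lemma 11 therefore gives
$$|G_2(\lambda)|\le\epsilon_\nu\qquad\text{for }|\lambda|\ge1,\ |\lambda-1|\ge R/2.\tag{10}$$

*Step 1: choosing an input direction.* Pad all experiments with zero inputs to length $N$. Let the columns of the $(r+1)\times r$ matrix $U(\lambda)$ be the transforms $\sum_ku_k\lambda^{-k}$ of the $r$ input sequences. There is a real polynomial row $\psi\ne0$ of degree at most $rN$ with $\psi U=0$, because this is a system of at most $r(r+1)N$ linear equations in $(r+1)(rN+1)$ unknowns.

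Apply Lemma 12, and rotate the input coordinates so that $o$ is the last one. Orthogonal changes of input preserve the class. Denote the first $r$ inputs by $u^{\rm I}$ and the last by $u^{\rm II}$. Solving $\psi U=0$ for the last row gives a real rational row $\varphi$ with
$$U^{\rm II}=\varphi U^{\rm I},\qquad\|\varphi\|\le Q\quad\text{on }|\lambda-1|=\varrho.$$

*Step 2: cancelling the response.* Let $\mathcal C$ be the positively oriented boundary of $\{|\lambda|\le1\}\cup\{|\lambda-1|\le\varrho\}$, and let $\mathcal A$ be its arc outside the unit disc. Define
$$\upsilon_j=\frac1{2\pi\mathrm i}\int_{\mathcal A}G_2\,\varphi\,(\lambda-1)^j\,d\lambda,\qquad\Upsilon(\lambda)=\sum_{j=0}^{n_1-1}\frac{\upsilon_j}{(\lambda-1)^{j+1}}.$$
The rows $\upsilon_j$ are real by symmetry. By (10), $\|\upsilon_j\|\le Q\epsilon_\nu R^{j+1}$.

Fix an experiment, and let $U^{\rm II}$ now denote the corresponding entry. The output of $G_2$ at time $k<N$ is
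$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}G_2U^{\rm II}\lambda^{k-1}\,d\lambda.$$
The part of $\mathcal C$ on the unit circle contributes at most $N\epsilon_\nu$. The arc contributes
$$\sum_{t=0}^{N-1}\Big(\frac1{2\pi\mathrm i}\int_{\mathcal A}G_2\,\varphi\,\lambda^{k-t-1}\,d\lambda\Big)u_t^{\rm I}.\tag{11}$$
For $t\ge k$ we have $|\lambda^{k-t-1}|\le1$ on $\mathcal A$. For $t<k$ we have, on $\mathcal A$,
$$\Big|\lambda^{k-t-1}-\sum_{j<n_1}\binom{k-t-1}j(\lambda-1)^j\Big|\le\sum_{j\ge n_1}\Big(\frac{eNR}j\Big)^j\le\sum_{j\ge1}\Big(\frac e8\Big)^j<1.$$
The Markov parameter of $\Upsilon$ at lag $k-t$ is $\sum_j\binom{k-t-1}j\upsilon_j$ for $t<k$, and zero for $t\ge k$. Each bracket in (11) is thus within $Q\epsilon_\nu$ of that parameter. By (9), in every experiment and at every time,
$$\big|(G_2u^{\rm II}-\Upsilon u^{\rm I})_k\big|\le2NQ\epsilon_\nu\le\bar v.\tag{12}$$

*Step 3: constructing the plants.* Put
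$$\mathsf M_1=\frac12\Big(\frac{1-\mathsf b}2\Big)^{n_1},\qquad\mathsf N_3=\mathsf M_1\Upsilon.$$
Both have denominator $(\lambda-\rho)^{n_1}$. We have $\mathsf M_1(1)=0$ and $\|\mathsf M_1\|_\infty\le1/2$. Since $\tau\ge n$, we also have $\mathsf M_1(\infty)=\frac12\big(\frac{1+\rho}2\big)^{n_1}\ge1/4$. From $1-\rho\ge1/(2\tau)$ and (9),
$$\|\mathsf N_3\|_\infty\le\tfrac12Q\epsilon_\nu\sum_{j\ge0}(2\tau R)^{j+1}\le\tfrac12.$$

The matrix $\mathsf V=\begin{bmatrix}\mathsf M_1I_r\\ \mathsf M_2\mathsf N_3\end{bmatrix}$ therefore satisfies $\|\mathsf V\|_\infty^2\le1/2$. We use the spectral factorization given by the bounded real lemma (Zhou et al., 1996, Ch. 21). It provides a unit $\mathsf W$ of $\mathcal{RH}_\infty$ with $\mathsf W^*\mathsf W=I-\mathsf V^*\mathsf V$ on the circle, realized with the state and input matrices of any stable realization of $\mathsf V$. In particular, $\|\mathsf W^{-1}\|_\infty\le\sqrt2$. Define
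$$\mathcal G_\pm=\begin{bmatrix}\mathsf M_1I_r&0\\0&\mathsf M_2\\\lambda^{-1}\mathsf W&0\\\mp\mathsf N_3&\pm\mathsf N_2\end{bmatrix},\qquad G_\pm=\begin{bmatrix}\mathsf W/(\lambda\mathsf M_1)&0\\\mp\Upsilon&\pm G_2\end{bmatrix}.$$
Both plants are strictly proper, and their first $r$ outputs agree exactly. By (12), the last output of each is within $\bar v$ of zero. It remains to show that $\mathcal G_\pm$ are graph symbols and that $G_\pm\in\mathcal S(n,\tau,\kappa)$. The sign obstruction then finishes the proof.

*Order.* The first block column of $\mathcal G_\pm$ has a realization with at most $rn_1+\mu\nu+r$ states. The last column needs at most $\mu\nu$ states. The total is at most $n$. Since the input part of $\mathcal G_\pm$ is invertible at infinity, $G_\pm$ has order at most $n$.

*Margin.* Set
$$\mathcal K_1=\Big[\tfrac1{\mathsf M_1(\infty)}I_r\quad0\quad\big(1-\tfrac{\mathsf M_1}{\mathsf M_1(\infty)}\big)\lambda\mathsf W^{-1}\quad0\Big],\qquad\mathcal K_2=[\,0\quad\mathsf X_2\quad0\quad{\pm1}\,]+\mathsf N_3\mathcal K_1.$$
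Stacked, these form a left inverse of $\mathcal G_\pm$ in $\mathcal{RH}_\infty$, of norm $\lesssim\sqrt\nu$. Hence $\mathcal G_\pm$ is a graph symbol. Since $\|\mathcal G_\pm\|_\infty\le2$, inequality (3) gives $\sqrt{1+\operatorname{sr}(PS)}\le c_1\sqrt n\le\kappa$.

*Time constant.* On the unit circle, the last diagonal entry of $\mathcal G_\pm^*\mathcal G_\pm$ is one, and its Schur complement is $\mathsf W^*\mathsf W+\mathsf V^*\mathsf V=I$. Write $\mathcal G_\pm=\mathcal G_0W$. Then $\det W$ is a unit of modulus one on the circle, so it is constant. The identity
$$W(\lambda)=W(1/\lambda)^{-\top}\mathcal G_\pm(1/\lambda)^\top\mathcal G_\pm(\lambda)$$
shows that every pole of $W$ is a pole of $\mathcal G_\pm$, because the first two factors are analytic in the unit disc. These poles lie in $\{0,\rho\}$. By the adjugate formula, so do the poles of $W^{-1}$, and hence those of $\mathcal G_0$. Lemma 2(b) gives $\operatorname{sr}(A_K)\le e^{-1/\tau}$. ∎

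Combining the upper and lower bounds gives the result stated in the introduction.

**Corollary 13.** Fix $m\le p$ and $a\ge1$, and let $b$ be a sufficiently large constant depending on $a$. Suppose that $n\le\tau\le n^a$ and $c_1\sqrt n\le\kappa\le n^a$. Let $N_r$ be the least length for which some $r$ experiments suffice to stabilize every plant in $\mathcal S(n,\tau,\kappa)$ under output noise of size $n^{-b}$. As $n\to\infty$, the following bounds hold, with constants depending on $m,a,b$.

| Number of experiments | Lower bound on $N_r$ | Upper bound on $N_r$ |
|---|---|---|
| $r\ge m$ | $n\tau/2$ | $O(n\tau\log n)$ |
| $1\le r<m$ | $\Omega(n^2\tau/\log n)$ | $O(n^2\tau\log n)$ |

Algorithm 1 attains both upper bounds.

*Proof.* Use the impulse inputs of (R) and (S) with $\alpha=1$ and $\eta=n^{-b}$. Then $L=O(n\tau\log n)$, and $\Delta\to0$ when $b$ is large enough, so Theorem 8 applies. The first lower bound is Theorem 10(ii). For the second, apply Theorem 10(iii) with $N=\lfloor cn^2\tau/\log n\rfloor$, where $c>0$ is small enough that $\bar v\le n^{-b}$. ∎

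These results show how far the robustness expected by Alsalti et al. (2024) can extend. Their shortest experiment has $(m+1)(\ell+n+1)-2$ samples, where $\ell\le n$ is the lag. This is below $n\tau/2$ whenever $\tau\ge6(m+1)$. By Theorem 10(ii), at that length every algorithm can be defeated by noise exponentially small in $n$, even on plants whose margin is at least of order $n^{-1/2}$. This does not exclude robustness for one fixed plant and sufficiently small noise. Theorem 8 gives a uniform guarantee once the experiment is long enough.

The hard plants in parts (ii) and (iii) differ from examples in which control itself is fragile. They have no poles outside the closed unit disc, and their stability margins are only polynomially small. Those in part (iii) can be learned from $m$ experiments of length $O(n\tau\log n)$. Their difficulty comes from having too few experiments to attribute a slow response to the correct input.

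## 5. Conclusion

We characterized the offline input-output data needed to control an unknown linear plant in terms of its order, optimal time constant and stability margin. The tolerable noise-to-excitation ratio is the margin, up to an absolute constant. The required length is about $n\tau$ with one experiment per input and about $n^2\tau$ with fewer. A regularized Q-learning algorithm attains both lengths.

Some questions remain open. The quadratic lower bound was proved for $\tau\ge n$, for more outputs than experiments, and for inputs fixed in advance. It does not cover randomized or adaptive experiments. The efficient algorithm tolerates polynomially less noise than the optimum in Theorem 5, and logarithmic gaps remain in Corollary 13.

## References

- M. Alsalti, V. G. Lopez, M. A. Müller. An efficient data-based off-policy Q-learning algorithm for optimal output feedback control of linear systems. *L4DC*, 2024.
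- J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, F. Allgöwer. A quantitative and constructive proof of Willems' fundamental lemma and its implications. *ACC*, 2023. arXiv:2208.00905.
- M. K. Camlibel, H. J. van Waarde, P. Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509, 2024.
- J. Coulson, H. J. van Waarde, F. Dörfler. Robust fundamental lemma for data-driven control. arXiv:2205.06636, 2022.
- K. Glover, D. McFarlane. Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control*, 1989.
- G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automat. Control*, 1971.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- V. G. Lopez, M. Alsalti, M. A. Müller. Efficient off-policy Q-learning for data-based discrete-time LQR problems. *IEEE Trans. Automat. Control*, 2023.
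- H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- A. Peregudin, N. T. Dinh. Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187, 2026.
- M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- D. N. C. Tse, M. A. Dahleh, J. N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. *IEEE Trans. Automat. Control*, 1993.
- A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. *CDC*, 2021.
- H. J. van Waarde, C. De Persis, M. K. Camlibel, P. Tesi. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Syst. Lett.*, 2020.
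- M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
- G. Vinnicombe. Frequency domain uncertainty and the graph topology. *IEEE Trans. Automat. Control*, 1993.
- D. J. Walker. Robust stabilizability of discrete-time systems with normalized stable factor perturbation. *Int. J. Control*, 1990.
- J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 2005.
- Z. Zhang, Y. Nakahira, G. Qu. Stabilizing linear systems under partial observability: sample complexity and fundamental limits. arXiv:2503.16756, 2025.
- Y. Zheng, L. Furieri, M. Kamgarpour, N. Li. Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems. *L4DC*, 2021.
- K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
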